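# A Short Convergence Proof for Approximate Frank-Wolfe over Graph-structured Support Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence results of Zhou and Sun for Frank-Wolfe (FW) methods with a $\delta$-approximate dual maximization oracle (DMO). These are the universal rate, the worst-case bound $\mathcal O((1-\delta)\sqrt s/\delta)$, the rate $\mathcal O(L/(\delta^2t))$ over an enlarged set, and the rate $\mathcal O(1/t^2)$ under quadratic growth. One inequality describes a step of all four of their methods. The universal rate follows from it by a single induction, and the other rates follow by telescoping. The proof also improves the worst-case bound to $\mathcal O((1-\delta)\sqrt s)$, with a leading constant that is attained.

## 1. Introduction

We study the graph-structured convex optimization problem
$$
\min_{x\in\mathcal D} f(x),\qquad \mathcal D\triangleq\operatorname{conv}\{x\in\mathbb R^d:\|x\|_2\le C,\ \operatorname{supp}(x)\subseteq S\text{ for some }S\in\mathbb M\}. \tag{1}
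$$
Here $f$ is convex and smooth, and $\mathbb M$ lists the admissible supports, for instance the connected sets of at most $s$ nodes in a graph.

Each FW step optimizes a linear function over $\mathcal D$, which can be NP-hard. Zhou and Sun (2022) therefore use an oracle that attains only a fraction $\delta$ of the best inner product. They analyze a standard method, DMO-FW, and an accelerated method, DMO-AccFW. Each has a feasible version (Option I) and a version over $\mathcal D/\delta$ (Option II). Their proofs treat the four variants separately, unroll several recurrences, and estimate the resulting sums and products in up to three ranges of $\delta$. This suggests a question:

*Can one short argument give these rates without weakening any of them?*

**Our contributions.** We show that it can. The argument bounds a single step against an arbitrary point of a scaled copy of $\mathcal D$ (Lemma 3.1) and then chooses that point. It invokes no earlier convergence theorem. Numbers of the form 5.x refer to Zhou and Sun (2022).

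- **Universal rate (Thm. 5.1).** One induction, using a tangent line of $n\mapsto n^{-\nu}$, replaces the unrolled recurrence, its integral estimates, and the additional induction for $\delta>1/2$.
- **Worst-case and relaxed rates (Cor. 5.2, Thms. 5.4 and 5.9).** All three follow from one telescoping sum, with no cases in $\delta$. The worst-case bound loses its factor $1/\delta$, and for DMO-AccFW it no longer needs quadratic growth.
- **Accelerated rate (Thm. 5.7).** The same potential gives $\mathcal O(1/t^2)$ with a smaller constant. The auxiliary lemma that recasts the oracle as a projection is not needed.

### 1.1. Related work

**FW method and its variants.** The method is due to Frank and Wolfe (1956). Its analysis with step size $2/(t+2)$, by induction or with quadratic weights, is standard (Jaggi, 2013; Freund and Grigas, 2016). DMO-AccFW is based on the nearest extreme point oracle of Garber and Wolf (2021). For an exact oracle and an optimal extreme point, their Lemma 1 gives the one-step bound that we use in Theorem 4.7. Their Theorem 1 gives $\mathcal O(\log t/t^2)$ in that case, under quadratic growth.

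**Approximation of the linear oracle.** The idea of absorbing a multiplicative error by rescaling the feasible set is not ours. It appears in online learning (Kakade et al., 2009; Garber, 2017). The closest work is Blondel et al. (2017, Appendix B.2), who follow Bach (2017) and compare FW with the optimum over a shrunken ball. For DMO-FW, our Theorem 4.2 is essentially their bound. Bach (2013) and Yu et al. (2017) treat multiplicative errors in regularized problems. We observe that this idea yields the worst-case bound of Zhou and Sun in sharp form, and that the same step covers the accelerated method. The recurrence behind the universal rate is Zhou and Sun's, and our contribution there is its short solution.

## 2. Preliminaries

This section and the next fix the setting. Appendix A contains the proofs.

**Notations and setup.** We write $\|\cdot\|$ for the Euclidean norm. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The function $f$ is convex and differentiable. We assume that, for some $L>0$,
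$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 \tag{2}
$$
on the set where the method runs, which is $\mathcal D$ for Option I and $\mathcal D/\delta$ for Option II. Let $\mathcal X^*$ be the solution set of (1), fix $x^*\in\mathcal X^*$, and put $h(x)\triangleq f(x)-f(x^*)$.

**Graph-structured support sets.** Let $C>0$, let the sets in $\mathbb M$ cover $\{1,\dots,d\}$, and put $s\triangleq\max_{S\in\mathbb M}|S|$. The set $\mathcal D$ is compact and convex and contains $0$. Cauchy-Schwarz, applied to the vectors generating $\mathcal D$, gives
$$
\|x\|\le C\ \text{ and }\ \|x\|_1\le C\sqrt s\quad(x\in\mathcal D),\qquad \max_{u\in\mathcal D}\langle z,u\rangle=C\max_{S\in\mathbb M}\|z_S\|. \tag{3}
$$
By convexity and Hölder's inequality, every $x\in\mathcal D$ therefore satisfies
$$
h(x)\le\langle\nabla f(x),x-x^*\rangle\le 2C\sqrt s\,\|\nabla f(x)\|_\infty. \tag{4}
$$

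## 3. Approximate FW-type methods

### 3.1. Approximate dual maximization oracle

Fix $\delta\in(0,1]$. On input $z$, a $\delta$-approximate DMO returns some $S\in\mathbb M$ with $\|z_S\|\ge\delta\max_{S'\in\mathbb M}\|z_{S'}\|$. Put $v(z)\triangleq Cz_S/\|z_S\|\in\mathcal D$. For $z=0$, let $v(z)$ be any point of $\mathcal D$ of norm $C$. Since $\langle z,v(z)\rangle=C\|z_S\|$, (3) gives
$$
\langle z,v(z)\rangle\ge\langle z,u\rangle\qquad\text{for all }u\in\delta\mathcal D. \tag{5}
$$

### 3.2. FW-type methods via DMO

Start from any $x_0\in\mathcal D$. With $\eta_t=2/(t+2)$ and $g_t=\nabla f(x_t)$, the iteration is
$$
z_t=a\,x_t-\frac{g_t}{L\eta_t},\qquad w_t=\rho\,v(z_t),\qquad x_{t+1}=x_t+\eta_t(w_t-x_t). \tag{6}
$$
Taking $a=0$ gives DMO-FW, since the oracle condition is invariant under positive scaling. Taking $a=1$ gives DMO-AccFW. Option I has $\rho=1$ and Option II has $\rho=1/\delta$. In every case $x_t,w_t\in\rho\mathcal D$ and $\|w_t\|=\rho C$.

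For $a=1$ we use the sign of $z_t$ that Zhou and Sun use in their proofs (their Appendix A.5). Their pseudocode prints the opposite sign.

**Lemma 3.1 (One step).** *Let $u\in\rho\delta\mathcal D$, and define*
$$
R_t\triangleq\begin{cases}\|w_t-x_t\|^2,&a=0,\\ \|w_t\|^2+\|x_t\|^2-2\langle x_t,u\rangle,&a=1.\end{cases}
$$
*For all $t\ge0$, we have $R_t\le4\rho^2C^2$ and*
$$
f(x_{t+1})\le f(x_t)+\eta_t\langle g_t,u-x_t\rangle+\tfrac{L\eta_t^2}{2}R_t. \tag{7}
$$
*Consequently, the potential $E_t\triangleq t(t+1)\,(f(x_t)-f(u))$ satisfies $E_0=0$ and*
$$
E_{t+1}\le E_t+2L\,\frac{t+1}{t+2}\,R_t. \tag{8}
$$

## 4. Convergence analysis

### 4.1. Convergence rate of DMO-FW

We begin with the bound that makes no assumption on the gradients.

**Theorem 4.1 (Universal rate of DMO-FW-I).** *Let $p\triangleq\min\{1,2\delta\}$ and*
$$
A_t\triangleq 8LC^2+4(1-\delta)\max_{0\le i<t}(i+2)\,|\langle x_i,g_i\rangle|.
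$$
*For all $t\ge1$, we have $h(x_t)\le2C\sqrt s\,\|g_t\|_\infty$ and*
$$
h(x_t)\le\frac{(1-\delta)9^\delta}{(t+2)^{2\delta}}\,h(x_0)+\frac{y_t}{(t+2)^p}\,A_t, \tag{9}
$$
*where $y_t=1+\frac12+\dots+\frac1t$. If $\delta>1/2$, then (9) also holds with $y_t=1/(2\delta-1)$.*

This contains every bound in Thm. 5.1. Since $1+\frac12+\dots+\frac1t\le1+\ln(t+1)$, the first choice of $y_t$ gives the bounds called $P(\delta,2\delta)$ and $P(\delta,1)$ there. For $\delta>1/2$ we have $(\frac3{t+2})^{2\delta}\le\frac{3}{(2\delta-1)(t+2)}$, so the second choice gives the remaining bound
$$
h(x_t)\le\frac{3(1-\delta)h(x_0)+A_t}{(2\delta-1)(t+2)}.
$$
Zhou and Sun write the maximum in $A_t$ over $i\in[t]$. This must be read as including $i=0$: their proof uses that term, and Appendix B shows that the statement fails without it. The term vanishes when $x_0=0$.

The next rates do not rely on Theorem 4.1.

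**Theorem 4.2 (Comparison with a scaled set).** *Each of the four methods (6) satisfies, for all $t\ge1$ and $u\in\rho\delta\mathcal D$,*
$$
f(x_t)-f(u)\le\frac{8L\rho^2C^2}{t+2}.
$$

**Corollary 4.3 (Practical rate of Option I).** *Consider DMO-FW-I or DMO-AccFW-I, and let $t\ge1$. If $\|\nabla f\|_\infty\le B$ on $\mathcal D$, or merely at the origin, then*
$$
h(x_t)\le(1-\delta)BC\sqrt s+\frac{8LC^2}{t+2}. \tag{10}
$$
*If $\|g_t\|_\infty\le B/t^\nu$, then $h(x_t)\le2BC\sqrt s/t^\nu$.*

*Remark 4.4.* Cor. 5.2 and Thm. 5.9 state the worst-case bound as $\mathcal O(BC\sqrt s(1-\delta)/\delta)$, suppressing terms that vanish as $t\to\infty$. The bound (10) saves the factor $1/\delta$. It also avoids the factor $e^{2\delta L/\mu}$ in the proof of Thm. 5.9, where $\mu$ is the growth constant defined below. Appendix B shows that DMO-FW-I can attain the first term of (10).

**Expanding $\mathcal D$ to $\mathcal D/\delta$.** Option II has $\rho\delta=1$, so we may take $u=x^*$ in Theorem 4.2. This gives Thm. 5.4 and extends it to the accelerated method.

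**Corollary 4.5 (Convergence of Option II).** *For all $t\ge1$, DMO-FW-II and DMO-AccFW-II satisfy $x_t\in\mathcal D/\delta$ and*
$$
h(x_t)\le\frac{8LC^2}{\delta^2(t+2)}.
$$

### 4.2. Convergence rate of DMO-AccFW

If $a=1$ and $\|u\|=\|w_t\|$, then $R_t=\|x_t-u\|^2$. The following condition makes this remainder shrink with the error.

**Definition 4.6 (Quadratic growth).** For $\mu>0$, the function $f$ has $\mu$-quadratic growth on $\mathcal D$ if $h(x)\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ for every $x\in\mathcal D$.

**Theorem 4.7 (Accelerated rate).** *Suppose that $\delta=1$, that $f$ has $\mu$-quadratic growth on $\mathcal D$, and that every point of $\mathcal X^*$ has norm $C$. Put $\kappa\triangleq L/\mu$. For all $t\ge1$, DMO-AccFW satisfies*
$$
h(x_t)\le\frac{2\kappa e^{3\kappa}}{t(t+1)}\,h(x_0)\le\frac{4e^{4\kappa}}{(t+2)^2}\,h(x_0).
$$

The last expression is the bound of Thm. 5.7.

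## 5. Discussion and Conclusion

All the rates above come from (7). Convexity applied at $\delta x^*$ keeps the usual contraction factor $1-\eta_t$, and the oracle error is paid once, as $f(\delta x^*)-f(x^*)$. This is why the worst-case bound needs no cases in $\delta$. The slower factor $1-\delta\eta_t$ is needed only for the universal rate.

We have not revisited the hardness and sensing results of Zhou and Sun, or the $\mu$-dependent constants in their supplementary bounds, Cor. 5.8 and Thm. 5.10. In the settings of those two bounds, Theorem 4.2 gives the order $\mathcal O(1/t)$ without quadratic growth.

## A. Proofs

We abbreviate $h_t\triangleq h(x_t)$.

### A.1. Proof of Lemma 3.1

The vectors $x_t,w_t,u$ have norm at most $\rho C$, so $R_t\le4\rho^2C^2$. By (5), we have $\langle z_t,w_t-u\rangle\ge0$, that is,
$$
\langle g_t,w_t\rangle\le\langle g_t,u\rangle+aL\eta_t\langle x_t,w_t-u\rangle.
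$$
Insert this into (2) with $x=x_t$ and $y=x_{t+1}$:
$$
f(x_{t+1})\le f(x_t)+\eta_t\langle g_t,u-x_t\rangle+\tfrac{L\eta_t^2}2\Big(\|w_t-x_t\|^2+2a\langle x_t,w_t-u\rangle\Big).
$$
The expression in parentheses is $R_t$, which proves (7). Convexity gives $\langle g_t,u-x_t\rangle\le f(u)-f(x_t)$, and hence
$$
f(x_{t+1})-f(u)\le\frac t{t+2}\big(f(x_t)-f(u)\big)+\frac{2LR_t}{(t+2)^2}.
$$
Multiplying by $(t+1)(t+2)$ gives (8). ∎

### A.2. Proof of Theorem 4.1

The first bound is (4). For (9), fix $T\ge1$ and put $A=A_T$. Apply (7) with $u=\delta x^*$, using
$$
\langle g_t,\delta x^*-x_t\rangle=\delta\langle g_t,x^*-x_t\rangle-(1-\delta)\langle g_t,x_t\rangle\le-\delta h_t+(1-\delta)|\langle g_t,x_t\rangle|.
$$
Writing $n=t+2$, we obtain
$$
h_{t+1}\le\Big(1-\frac{2\delta}n\Big)h_t+\frac A{n^2}\qquad(0\le t<T). \tag{11}
$$

Let $K=(1-\delta)9^\delta h_0\ge0$. We show by induction that $h_t\le Kn^{-2\delta}+Ay_tn^{-p}$ for $1\le t\le T$. The case $t=T$ is (9). The case $t=1$ holds because $h_1\le(1-\delta)h_0+A/4$ and $y_1\ge1$.

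For $\nu>0$, the convex function $n\mapsto n^{-\nu}$ lies above its tangents, so $(1-\nu/n)\,n^{-\nu}\le(n+1)^{-\nu}$. Put $q=2\delta-p\ge0$, and note that $q=0$ or $p=1$. Since $1-2\delta/n\ge0$, the induction hypothesis and (11) give
$$
\begin{aligned}
h_{t+1}&\le K\Big(1-\frac{2\delta}n\Big)n^{-2\delta}+Ay_t\Big(1-\frac pn\Big)n^{-p}+\frac{A(1-qy_t)}{n^2}\\
&\le\frac K{(n+1)^{2\delta}}+\frac{Ay_t}{(n+1)^p}+\frac{A(1-qy_t)}{n^2}.
\end{aligned}
$$
For the constant choice $y_t=1/q$, the last term is zero. For the harmonic choice, it is at most
$$
\frac A{(n-1)(n+1)}\le\frac{A\,(y_{t+1}-y_t)}{(n+1)^p}.
$$
In both cases the claim holds at $t+1$. ∎

### A.3. Proof of Theorem 4.2 and Corollary 4.3

Summing (8) gives
$$
E_t\le8L\rho^2C^2\sum_{i=0}^{t-1}\frac{i+1}{i+2}\le8L\rho^2C^2\,\frac{t(t+1)}{t+2},
$$
which is Theorem 4.2.

For (10), take $\rho=1$ and $u=\delta x^*$. Convexity and (3) give
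$$
h(\delta x^*)\le(1-\delta)\big(f(0)-f(x^*)\big)\le(1-\delta)\langle-\nabla f(0),x^*\rangle\le(1-\delta)BC\sqrt s.
$$
The last assertion of Corollary 4.3 is (4). ∎

*Remark A.1.* The bound (10) also holds if $B$ bounds only $\|g_0\|_\infty,\dots,\|g_{t-1}\|_\infty$. The proof of (8) uses $f(u)$ only as an upper bound on $f(x_i)+\langle g_i,u-x_i\rangle$. For $u=\delta x^*$, the number $f(x^*)+(1-\delta)BC\sqrt s$ is also such a bound and can take its place.

### A.4. Proof of Theorem 4.7

The set $\mathcal X^*$ is convex and lies on a sphere, so $\mathcal X^*=\{x^*\}$. Take $u=x^*$ in Lemma 3.1, so that $E_t=t(t+1)h_t$. Since $\|w_t\|=C=\|x^*\|$, we have $R_t=\|x_t-x^*\|^2\le2h_t/\mu$. Thus (8) gives
$$
E_1\le2\kappa h_0,\qquad E_{t+1}\le\Big(1+\frac{4\kappa}{t(t+2)}\Big)E_t\quad(t\ge1).
$$
Using $1+r\le e^r$ and the telescoping sum $\sum_{t\ge1}\frac1{t(t+2)}=\frac34$, we get $E_t\le2\kappa e^{3\kappa}h_0$. This is the first inequality. The second follows from $\kappa\le e^{\kappa-1}$, $(t+2)^2\le\frac92t(t+1)$, and $9/e<4$. ∎

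## B. An adversarial example

Let $\delta<1$ and $d=2s$, and let $\mathbb M$ consist of two disjoint sets $S_1,S_2$ of size $s$. Consider
$$
f(x)=-B\sum_{j\in S_1}x(j)-\delta B\sum_{j\in S_2}x(j).
$$
Then $\|\nabla f\|_\infty=B$, and (2) holds for every $L>0$. With $\sigma=BC\sqrt s$, (3) gives $f(x^*)=-\sigma$. The oracle may return $S_2$ at every step of DMO-FW-I, in which case
$$
f(x_t)=-\delta\sigma,\qquad h(x_t)=(1-\delta)\sigma\qquad(t\ge1).
$$
Hence the first term of (10) cannot be lowered.

The same example shows why $A_t$ must include $i=0$. Start at $x_0=x^*$, so that $h(x_0)=0$, and take $\delta=1/100$. If the maximum ran over $1\le i\le t$, then Thm. 5.1 at $t=1$ would assert
$$
(1-\delta)\sigma\le\frac{1+\ln2}{3^{2\delta}}\Big(12\delta(1-\delta)\sigma+8LC^2\Big).
$$
The right side is less than $0.24(1-\delta)\sigma+16LC^2$, so the assertion fails for small $L$.
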